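# Optimal Stopping Time Guarantees for Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Li proposed to stop random reshuffling (RR) once the average of the stochastic gradients in an epoch is small. They showed that this yields an $\varepsilon$-stationary point within $\tilde{\mathcal O}(\sqrt n\varepsilon^{-3}+n\varepsilon^{-2})$ gradient evaluations. We ask how soon RR can stop at such a point when its step sizes are chosen as well as possible. For $L$-smooth, $\rho$-weakly convex components with gradient variance $\sigma^2$ and initial gap $\Delta$, the answer for small $\varepsilon$ is $\Theta(\sqrt{n\rho L}\,\sigma\Delta\varepsilon^{-3})$. For convex components and initial distance $D$, it is $\Theta(\sqrt{nLD}\,\sigma\varepsilon^{-3/2})$. Cosine step sizes with warm restarts attain both bounds with high probability, for the last iterate, and with no tail assumption. The lower bounds hold for every sequence of permutations and every sequence of step sizes in $[0,1/L]$. We also show that sufficient decrease in every epoch, which drives the existing analysis, prevents optimal stopping: it forces $\Omega(\sqrt nL\sigma\Delta\varepsilon^{-3})$ evaluations even on convex problems.

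## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$

with smooth, possibly nonconvex components. In epoch $t$, *random reshuffling* (RR) draws a fresh uniform permutation $\pi_t$ of $\{1,\dots,n\}$ and computes

$$x_t^0=x_t,\qquad x_t^i=x_t^{i-1}-\alpha_t\nabla f_{\pi_t^i}(x_t^{i-1})\quad(1\le i\le n),\qquad x_{t+1}=x_t^n. \tag{2}$$

Write $\eta_t=n\alpha_t$. Then $x_{t+1}=x_t-\eta_tg_t$, where

$$g_t=\frac1n\sum_{i=1}^n\nabla f_{\pi_t^i}(x_t^{i-1})$$

is the *accumulated gradient*. The method RR-sc of Yu and Li [20] returns $x_t$ as soon as $\|g_t\|$ falls below a multiple of $\varepsilon$. Our aim is to find the shortest time in which RR can stop at a point with $\|\nabla f\|\le\varepsilon$, and step sizes with which this test achieves it.

### 1.1 Related Works and Motivations

**Complexity bounds for RR.** The best known stationarity bound under smoothness is $\mathcal O(\sqrt nL\sigma\Delta\varepsilon^{-3}+nL\Delta\varepsilon^{-2})$ in expectation [16, 17]; see the survey [8]. Yu and Li [20] obtain the same orders in $n$ and $\varepsilon$ with high probability, up to a logarithm.

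For convex components, the function gap after $T$ epochs is of order $T^{-2/3}$ [16]. This was extended, up to logarithms, to the last iterate [2, 14] and to larger steps [4, 13]. The best stationarity complexity we can extract from these results has order $\varepsilon^{-9/5}$, by first reducing the gap and then applying the nonconvex bound.

For weakly convex components, Li et al. [12] bound the gradient of a Moreau envelope, following [5]. On smooth problems this measure can be smaller than $\|\nabla f\|$ by a factor of order $L/\rho$.

**Small gradients and annealed step sizes.** For independent sampling, Allen-Zhu [1] exploited convexity and weak convexity to make gradients small, by solving a sequence of regularized problems. Cosine restarts are due to [15], and decay to zero is known to improve last-iterate *function values* [6, 21]. Our argument borrows two ideas. One is the use of past iterates as comparison points [19]. The other is a potential anchored at the final iterate, as in work on deterministic gradient minimization [10, 11].

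**Lower bounds.** The bounds of [3, 18] concern function values and constant steps. The survey [8] records no RR-specific lower bound for smooth nonconvex stationarity. Drori and Shamir [7] proved lower bounds covering adaptive steps for SGD with independent noise.

**Motivations.** The analysis of RR-sc keeps the error $g_t-\nabla f(x_t)$ small in every epoch, so that every epoch decreases $f$. The test, however, needs to be accurate only in the epoch where it is used. It is natural to ask what is gained by giving up accuracy and descent in the other epochs.

### 1.2 Main Contributions

The table lists the leading terms, as $\varepsilon\to0$, of the number of gradient evaluations.

| Step sizes | $\rho$-weakly convex, $\rho>0$ | Convex |
|---|---|---|
| Cosine cycles (Theorems 3.2, 3.3) | $\mathcal O(\sqrt{n\rho L}\,\sigma\Delta\varepsilon^{-3})$ | $\mathcal O(\sqrt{nLD}\,\sigma\varepsilon^{-3/2})$ |
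| Arbitrary, $\alpha_t\le1/L$ (Theorem 4.2) | $\Omega(\sqrt{n\rho L}\,\sigma\Delta\varepsilon^{-3})$ | $\Omega(\sqrt{nLD}\,\sigma\varepsilon^{-3/2})$ |
| Constant or with sufficient decrease, $\alpha_t\le1/(4nL)$ (Theorem 4.3) | $\Omega(\sqrt nL\sigma\Delta\varepsilon^{-3})$ | $\Omega(\sqrt nL\sigma D\varepsilon^{-2})$ |

**Earlier stopping.** We prove a pathwise descent inequality for a whole cosine cycle, in which the decrease is measured by the accumulated gradient of the cycle's *last* epoch. This gives the first row without changing the update (2). Since $\rho=L$ is always admissible, we need no assumption beyond those of [20].

**Optimality.** No adaptive step-size rule, data ordering, averaging scheme or stopping test improves the first row by more than a constant factor. Constant steps and sufficient decrease both fall short of it.

## 2 A Descent Property Across Cycles

We work under the following assumption.

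**Assumption 2.1.** *Each $f_i$ is bounded below by $\bar f_i$ and has an $L$-Lipschitz gradient. Moreover, each $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\in[0,L]$.*

Let $\bar f=\inf f$, and fix a positive $\Delta\ge f(x_0)-\bar f$. Let $\sigma>0$ satisfy

$$\sigma^2(x):=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{whenever } f(x)\le\bar f+2\Delta. \tag{3}$$

This is not an extra assumption. As in [9], the inequality $\|\nabla f_i\|^2\le2L(f_i-\bar f_i)$ shows that $\sigma^2=4L\Delta+\frac{2L}n\sum_i(\bar f-\bar f_i)$ is always valid.

### 2.1 One Epoch

Randomness enters the analysis only through

$$X_t^i=\sum_{j\le i}\big(\nabla f_{\pi_t^j}(x_t)-\nabla f(x_t)\big),\qquad \omega_t=\frac1{n^3}\sum_{i=0}^{n-1}\|X_t^i\|^2,\qquad \zeta_t=\frac{n\omega_t}{\sigma^2(x_t)},$$

where $\zeta_t=0$ if $\sigma^2(x_t)=0$. We need an exponential-moment version of the concentration property in [20]. The proof uses standard tools.

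**Lemma 2.2.** *Conditionally on the epochs before $t$, we have $\mathbb E\,e^{\zeta_t/2}\le\sqrt2$.*

*Proof.* Assume $\sigma^2(x_t)>0$. Fix $i$, and let $J=\{\pi_t^1,\dots,\pi_t^i\}$ and $p=i/n$. Every set $U$ satisfies $\mathbb P(U\subseteq J)\le p^{|U|}$. If all $a_j\ge0$, expanding the product therefore gives

$$\mathbb E\prod_j\big(1+(e^{a_j}-1)\mathbf 1_{j\in J}\big)\le\prod_j\big(1+p(e^{a_j}-1)\big).$$

By Hoeffding's lemma, $\mathbb E\exp(\sum_ja_j(\mathbf 1_{j\in J}-p))\le\exp(\sum_ja_j^2/8)$. Passing to the complement of $J$ gives the same bound if all $a_j\le0$. For mixed signs, Cauchy–Schwarz gives it with $1/4$ in place of $1/8$.

Let $u_j=\nabla f_j(x_t)-\nabla f(x_t)$ and $\Sigma=\sum_ju_ju_j^\top$. Since $\sum_ju_j=0$, the choice $a_j=\langle\theta,u_j\rangle$ yields $\mathbb Ee^{\langle\theta,X_t^i\rangle}\le e^{\theta^\top\Sigma\theta/4}$. Integrating over $\theta\sim\mathcal N(0,I/\operatorname{tr}\Sigma)$, we get

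$$\mathbb E\exp\Big(\frac{\|X_t^i\|^2}{2\operatorname{tr}\Sigma}\Big)\le\det\Big(I-\frac{\Sigma}{2\operatorname{tr}\Sigma}\Big)^{-1/2}\le\sqrt2 .$$

As $\operatorname{tr}\Sigma=n\sigma^2(x_t)$, Jensen's inequality over $i$ finishes the proof. ∎

The next lemma says that an epoch is an inexact proximal step. For $\rho=0$, inequalities like (4) appear in [14, 16].

**Lemma 2.3.** *If $L\eta_t\le1/10$, then for every permutation and every $u\in\mathbb R^d$,*

$$\eta_t\big(f(x_{t+1})-f(u)-4L\eta_t^2\omega_t\big)\le\frac{1+2\rho\eta_t}2\|x_t-u\|^2-\frac12\|x_{t+1}-u\|^2, \tag{4}$$

$$\|g_t-\nabla f(x_t)\|\le\sqrt2L\eta_t\big(\|g_t\|+\sqrt{\omega_t}\big). \tag{5}$$

*Proof.* Let $r^2=\frac1n\sum_{i=0}^{n-1}\|x_t^i-x_t\|^2$ and $e_j=\nabla f_{\pi_t^j}(x_t^{j-1})-\nabla f_{\pi_t^j}(x_t)$. Then $\sum_j\|e_j\|\le nLr$ and $g_t-\nabla f(x_t)=\frac1n\sum_je_j$. Moreover,

$$x_t-x_t^i=\alpha_t\Big(ig_t+X_t^i+\sum_{j=1}^n(\mathbf 1_{j\le i}-i/n)\,e_j\Big).$$

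Minkowski's inequality gives $r\le\eta_t(\|g_t\|/\sqrt3+\sqrt{\omega_t}+Lr)$. Hence $r^2\le2\eta_t^2(\|g_t\|^2+\omega_t)$, which proves (5).

Apply smoothness and weak convexity of $f_{\pi_t^i}$ at $x_t^{i-1}$ and average over $i$:

$$\begin{aligned}f(x_{t+1})-f(u)&\le\langle g_t,x_{t+1}-u\rangle+\frac1n\sum_{i=0}^{n-1}\Big(\frac L2\|x_{t+1}-x_t^i\|^2+\frac\rho2\|u-x_t^i\|^2\Big)\\&\le\langle g_t,x_{t+1}-u\rangle+\rho\|x_t-u\|^2+L\eta_t^2\|g_t\|^2+2Lr^2.\end{aligned}$$

The last two terms total at most $\frac{\eta_t}2\|g_t\|^2+4L\eta_t^2\omega_t$. Now (4) follows from the identity

$$2\eta_t\langle g_t,x_{t+1}-u\rangle=\|x_t-u\|^2-\|x_{t+1}-u\|^2-\eta_t^2\|g_t\|^2.\qquad∎$$

### 2.2 One Cycle

The following deterministic lemma is the core of the upper bounds. Its indices run backward in time, so $z_N$ is the first point and $z_0$ is the last.

**Lemma 2.4.** *Let $h_1,\dots,h_N>0$ with $h_k/k^2$ nonincreasing. Put $s_k=\sum_{j\le k}h_j$ and $S=s_N$, and assume $4\rho S\le1$. Suppose that $z_0,\dots,z_N$ and $\beta_k\ge0$ satisfy*

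$$h_k\big(f(z_{k-1})-f(u)-\beta_k\big)\le\frac{1+2\rho h_k}2\|z_k-u\|^2-\frac12\|z_{k-1}-u\|^2 \tag{6}$$

*for all $u$ and $1\le k\le N$. Define $g=(z_1-z_0)/h_1$ and $\mathcal E=\sum_kh_k\beta_k/s_k^2$. Then:*

*(a) $f(z_0)\le f(z_N)+5\sum_k\beta_k/k$.*

*(b) $f(z_0)\le f(z_N)-\frac S{250}\|g\|^2+4S\mathcal E$.*

*(c) If $\rho=0$ and a minimizer $x^*$ satisfies $\|z_N-x^*\|\le D$, then $\|g\|^2\le400D^2/S^2+600\,\mathcal E$.*

*Proof.* **Weights.** Since $h_j\ge h_kj^2/k^2$ for $j\le k$,

$$\frac{h_k}{s_k}\le\frac{6k}{(k+1)(2k+1)}\le\frac3{k+3/2}. \tag{7}$$

Set $w_0=1$, $w_k=(1+2\rho h_k)w_{k-1}$, $a_k=w_{k-1}h_k$ and $b_k=\sum_{j\le k}a_j$. Then

$$w_k=1+2\rho b_k\le e^{2\rho s_k}\le\frac{1+\rho s_k}{1-\rho s_k}.$$

Rearranging gives the following bounds, which are immediate if $\rho=0$:

$$1\le w_k\le\frac53,\qquad s_k\le b_k\le\frac{1+w_k}2s_k\le\frac43s_k. \tag{8}$$

**Two comparisons.** Define

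$$F_k=f(z_k)-f(z_0),\qquad R_k=\tfrac12\|z_k-z_0\|^2,\qquad J_k=\sum_{j\le k}a_j(F_{j-1}-\beta_j).$$

Multiplying the $j$-th inequality (6) by $w_{j-1}$ makes the right-hand sides telescope. First sum over $1\le j\le k$ with $u=z_k$. Then sum over $2\le j\le k$ with $u=z_0$, and use $J_1\le0$ and $w_1\ge1$. The two results are

$$b_kF_k\ge J_k+R_k,\qquad w_kR_k\ge J_k+R_1. \tag{9}$$

**Part (a).** By (9), $F_k\ge J_k/b_k$. Substituting into $J_{k+1}=J_k+a_{k+1}(F_k-\beta_{k+1})$ gives

$$\frac{J_{k+1}}{b_{k+1}}\ge\frac{J_k}{b_k}-\frac{a_{k+1}\beta_{k+1}}{b_{k+1}}.$$

Thus $F_N\ge-\sum_ka_k\beta_k/b_k$. By (7) and (8), $a_k/b_k\le5/k$.

**Part (b).** Let $Y_k=J_k+R_1/(1+w_N)$. Combining the two inequalities in (9) and using $w_k\le w_N$, we obtain

$$b_kF_k\ge(1+1/w_k)\,Y_k. \tag{10}$$

Therefore $Y_{k+1}\ge q_kY_k-a_{k+1}\beta_{k+1}$, where $q_k=1+(1+w_k)h_{k+1}/b_k$. By (8),

$$\frac{s_{k+1}^2}{s_k^2}\Big(1-\frac{h_{k+1}^2}{s_{k+1}^2}\Big)=1+\frac{2h_{k+1}}{s_k}\le q_k\le1+\frac{2a_{k+1}}{b_k}\le\frac{b_{k+1}^2}{b_k^2}.$$

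By (7),

$$\prod_{k=2}^N\Big(1-\frac{h_k^2}{s_k^2}\Big)\ge\prod_{k=2}^\infty\frac{(k-3/2)(k+9/2)}{(k+3/2)^2}=\frac5{231}>\frac1{50}.$$

We unroll the recursion from $Y_1=h_1^2\|g\|^2/(2+2w_N)-a_1\beta_1$. Using the lower bound on $q_k$ for the positive term and the upper bound for the negative terms, we get

$$Y_N\ge\frac{S^2\|g\|^2}{100(1+w_N)}-w_Nb_N^2\,\mathcal E. \tag{11}$$

Now (10) and (8) give

$$F_N\ge\frac{S^2\|g\|^2}{100\,w_Nb_N}-(1+w_N)b_N\mathcal E\ge\frac S{250}\|g\|^2-4S\mathcal E.$$

**Part (c).** Here $w_k=1$ and $b_k=s_k$. Summing (6) with $u=x^*$ gives

$$\|z_0-x^*\|^2\le D^2+2\sum_kh_k\beta_k\le D^2+2S^2\mathcal E.$$

With (9), this yields $Y_N\le R_N\le2D^2+2S^2\mathcal E$. Comparing with (11) proves (c). ∎

## 3 Stopping Criterion

### 3.1 Random Reshuffling with Cosine Cycles

For RR, the weight of an epoch's $\omega_t$ in $\mathcal E$ is at most of order $Lh_k/k^2$. If the step size vanishes quadratically at the end of a cycle, these weights are uniformly small, and $\mathcal E$ is controlled by a plain average of the $\omega_t$. The cosine schedule has this shape. We apply the test of RR-sc only at the end of each cycle, where (5) makes it accurate.

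**Algorithm 1: RR-sc with cosine cycles**

```
Input: x_0, accuracy ε, time scale H, cycle length K
for t = 0, 1, 2, ... do
    Set α_t = (H/(nK)) · cos²(π (t mod K)/(2K))
    Run one epoch (2), obtaining x_{t+1} and g_t
    if t mod K = K − 1 and ‖g_t‖ ≤ ε/2 then
        Set τ = t and return x_τ
end
```

Given $H$, a number of cycles $M$ and $\delta\in(0,1)$, let $K$ be the smallest positive integer such that

$$K\ge\max\Big\{10LH,\ \ \ell,\ \ \frac{1500\,\sigma}{\varepsilon}\sqrt{\frac{LH}n},\ \ 7\ell\sigma H\sqrt{\frac L{n\Delta}}\Big\},\qquad \ell=\log\frac{3MK}\delta. \tag{12}$$

It exists because the right-hand side grows logarithmically in $K$. By minimality, $K$ exceeds that right-hand side by at most one.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds and $4\rho H\le1$. With probability at least $1-\delta$, each of the first $M$ cycles that Algorithm 1 executes has the following properties.*

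*(i) Lemma 2.4 applies to the cycle with $H/2\le S\le H$, with $\mathcal E\le\varepsilon^2/8000$, and with $g$ equal to the tested vector.*

*(ii) If the test fails, the cycle decreases $f$ by more than $H\varepsilon^2/4000$.*

*(iii) If the test succeeds, then $\|\nabla f(x_\tau)\|\le\varepsilon$.*

*Proof.* **The event.** For the analysis, continue the run for $MK$ epochs regardless of the test. By Lemma 2.2, $\mathbb P(\zeta_t>2\ell)\le\sqrt2e^{-\ell}$. Iterating that lemma over one cycle gives

$$\mathbb P\Big(\sum_{t\in\text{cycle}}\zeta_t>3K\Big)\le2^{K/2}e^{-3K/2}\le e^{-K}\le e^{-\ell}.$$

With probability at least $1-3MKe^{-\ell}=1-\delta$, none of these events occurs. We assume this from now on.

We argue by induction over cycles. By (ii) for the earlier cycles, the current one starts at an epoch $t_0$ with $f(x_{t_0})\le f(x_0)$. Let $\eta=H/K\le1/(10L)$. For $1\le N\le K$, put

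$$z_k=x_{t_0+N-k},\qquad h_k=\eta\sin^2\frac{\pi(K-N+k)}{2K},\qquad\beta_k=4Lh_k^2\,\omega_{t_0+N-k}.$$

Then (6) is exactly (4), and $S\le H$. The function $k\mapsto\sqrt{h_k}$ is concave and nonnegative on $[0,N]$, so $h_k/k^2$ is nonincreasing. Thus Lemma 2.4 applies for every such $N$.

**The iterates stay in the sublevel set.** Suppose that $x_{t_0},\dots,x_{t_0+N-1}$ lie in the set in (3). Then $\beta_k\le8\ell L\eta^2\sigma^2/n$. Since $1+\log K\le\ell$, Lemma 2.4(a) and (12) give

$$f(x_{t_0+N})\le f(x_0)+40\ell^2L\eta^2\sigma^2/n\le f(x_0)+\Delta.$$

By induction on $N$, we have $\omega_t\le\sigma^2\zeta_t/n$ throughout the cycle.

**The three claims.** Take $N=K$. Then $S=\eta(K+1)/2\in[H/2,H]$ and $h_k\le\pi^2\eta k^2/(4K^2)$. By (7) and (12),

$$\mathcal E\le36L\sum_{k=1}^K\frac{h_k}{k^2}\,\omega_{t_0+K-k}\le\frac{90L\eta}{K^2}\cdot\frac{3K\sigma^2}n=\frac{270LH\sigma^2}{nK^2}\le\frac{\varepsilon^2}{8000}.$$

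This proves (i).

If $\|g\|>\varepsilon/2$, Lemma 2.4(b) gives a decrease of more than $S\varepsilon^2(\frac1{1000}-\frac1{2000})\ge H\varepsilon^2/4000$. This proves (ii).

Finally, suppose $\|g\|\le\varepsilon/2$. The first term of $\mathcal E$ is $4Lh_1\omega_\tau$, so $2L^2h_1^2\omega_\tau\le\mathcal E/20$. By (5),

$$\|\nabla f(x_\tau)\|\le\Big(1+\frac{\sqrt2}{10}\Big)\frac\varepsilon2+\sqrt{\mathcal E/20}\le\varepsilon.\qquad∎$$

### 3.2 The Last Iterate Results

It remains to choose $H$ and $M$. Below, $\mathcal O$ hides only numerical constants.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\varepsilon^2\le2L\Delta$. Take*

$$H=\min\Big\{\frac1{4\rho},\frac\Delta{\varepsilon^2}\Big\},\qquad M=\Big\lceil\frac{4000\Delta}{H\varepsilon^2}\Big\rceil,$$

*with $1/0=\infty$, and take $K$ from (12). With probability at least $1-\delta$, Algorithm 1 returns $x_\tau$ with $\|\nabla f(x_\tau)\|\le\varepsilon$ after at most*

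$$nMK=\mathcal O\Big(\frac{\sqrt{n\rho L}\,\sigma\Delta}{\varepsilon^3}+\ell\,\frac{nL\Delta+\sigma\sqrt{nL\Delta}}{\varepsilon^2}\Big) \tag{13}$$

*gradient evaluations.*

*Proof.* On the event of Proposition 3.1, $M$ failed tests would decrease $f$ by more than $\Delta$. So one of them succeeds, and (iii) applies. To get (13), multiply (12) by $nM$ and use

$$M\le\frac{4001\Delta}{H\varepsilon^2}=\mathcal O\Big(\frac{L\Delta}{\varepsilon^2}\Big),\qquad H^{-1/2}\le2\sqrt\rho+\frac{\varepsilon}{\sqrt\Delta}.\qquad∎$$

**Theorem 3.3.** *Suppose that Assumption 2.1 holds with $\rho=0$, that a minimizer satisfies $\|x_0-x^*\|\le D$, and that $\varepsilon\le LD$. Take $\Delta=LD^2/2$, $H=100D/\varepsilon$, $M=1$, and $K$ from (12). With probability at least $1-\delta$, the first test succeeds and $\|\nabla f(x_\tau)\|\le\varepsilon$. The number of gradient evaluations is then*

$$nK=\mathcal O\Big(\frac{\sqrt{nLD}\,\sigma}{\varepsilon^{3/2}}+\ell\,\frac{nLD+\sqrt n\,\sigma}\varepsilon\Big). \tag{14}$$

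*Proof.* Proposition 3.1(i) and Lemma 2.4(c) give $\|g_{K-1}\|^2\le0.16\varepsilon^2+0.075\varepsilon^2<\varepsilon^2/4$. The claims follow from (iii) and (12). ∎

**Remark.**

- Compared with [20], the leading term of (13) is smaller by a factor $\sqrt{L/\rho}$ and has no logarithm. A logarithm appears in the lower-order term instead.
- The $\varepsilon^{-3}$ term vanishes when $\rho=0$. It is therefore caused by negative curvature of the components.

## 4 Lower Bounds

Both constructions contain a block of variables $y\in\mathbb R^n$ and use the components

$$f_i=f+\langle\xi_i,y\rangle,\qquad\xi_i=\sigma\big(\mathbf e_i-\tfrac1n\mathbf 1\big), \tag{15}$$

where $\mathbf e_i$ is the $i$-th coordinate vector. These components average to $f$, and their variance is at most $\sigma^2$ everywhere. The $\xi_i$ form a regular simplex, a familiar example of vectors whose partial sums are large in every order.

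Both constructions also start at $x_0=0$ and contain a scalar variable $p$ with potential

$$\phi(p)=\frac{2\varepsilon}D(p-D)^2 .$$

We write $c$ for a positive numerical constant.

**Lemma 4.1.** *Consider an epoch with step size $\alpha\le1/L$. Suppose that at each inner iterate $\nabla_yf=\kappa y$ for some scalar $\kappa\in[0,L]$, which may vary. If $1\le m\le n/2$ and $(m-1)\alpha L\le1/2$, then for $0\le i\le n-m$,*

$$\|y^i\|+\|y^{i+m}\|\ge\alpha\sigma\sqrt{m/8}.$$

*Proof.* Unrolling the updates gives $y^{i+m}=P_0y^i-\alpha\sum_{j=1}^mP_j\xi_{\pi^{i+j}}$, where $P_j$ is a product of $m-j$ factors in $[1-\alpha L,1]$. So $P_0\in[0,1]$, and $P_j\ge1/2$ for $j\ge1$. The indices $\pi^{i+j}$ are distinct, hence

$$\Big\|\sum_{j=1}^mP_j\xi_{\pi^{i+j}}\Big\|^2=\sigma^2\Big(\sum_{j=1}^mP_j^2-\frac1n\Big(\sum_{j=1}^mP_j\Big)^2\Big)\ge\sigma^2\Big(1-\frac mn\Big)\sum_{j=1}^mP_j^2\ge\frac{\sigma^2m}8 .\qquad∎$$

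### 4.1 Arbitrary Step Sizes

The hard instance is a valley with narrowing sections. Small steps cross such a section slowly. Large steps keep the inner iterates on the walls, which push them backward.

**Theorem 4.2.** *Let $n\ge2$, $\rho\in[0,L]$, $\sigma,D>0$ and $0<\varepsilon\le LD/250$. Put $\mu=\max\{4\varepsilon/D,\rho/62\}$. There is an instance in dimension $n+1$ that satisfies Assumption 2.1, has variance at most $\sigma^2$, and has $\|x_0-x^*\|=D$ and $f(x_0)-\bar f=2\varepsilon D$, for which the following holds.*

*Run (2) with any permutations and step sizes. Suppose that after $N$ gradient evaluations, some convex combination of the inner iterates has $\|\nabla f\|\le\varepsilon$.*

*(a) If all $\alpha_t\in[0,1/L]$ and $\varepsilon\le\frac\sigma{4000}\sqrt{\mu/(nL)}$, then $N\ge c\sqrt{n\mu L}\,\sigma D\varepsilon^{-2}$.*

*(b) If all $\alpha_t\in[0,1/(nL)]$, then $N\ge c\big(\sqrt{n\mu L}\,\sigma D\varepsilon^{-2}+nLD\varepsilon^{-1}\big)$.*

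*Proof.* **The instance.** Note that $\mu\le L/62$. Set $\lambda=80\varepsilon/\mu$, $A=40\varepsilon\lambda$ and $r^2=4A/L=12800\varepsilon^2/(\mu L)$. Use (15) with

$$f(p,y)=\phi(p)+\frac L4\|y\|^2+A\sin(p/\lambda)\,\psi(y),\qquad\psi(y)=1-e^{-\|y\|^2/(2r^2)}.$$

We have $0\le\psi\le1$, $\|\nabla\psi\|\le1/r$ and $\|\nabla^2\psi\|\le1/r^2$. So the second derivative of the last term of $f$ in a direction $(\theta,u)$ has absolute value at most

$$A\big(|\theta|/\lambda+\|u\|/r\big)^2\le\mu\theta^2+\tfrac L2\|u\|^2.$$

Since $\phi''=4\varepsilon/D\in[\mu-\rho,\mu]$, we get $-\rho I\preceq\nabla^2f_i\preceq LI$.

The bound $\psi\le\|y\|^2/(2r^2)$ gives $f\ge\phi+\frac L8\|y\|^2$. Hence each $f_i$ is bounded below, $x^*=(D,0)$, and $f(x_0)-\bar f=2\varepsilon D$. The gradient is given by

$$\nabla_yf=\kappa y\ \text{ with }\kappa\in[L/4,3L/4],\qquad\partial_pf_i=\partial_pf=\phi'(p)+40\varepsilon\cos(p/\lambda)\psi(y).$$

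**No $\varepsilon$-stationary point has $p\le D/2$.** If $\|y\|>4\varepsilon/L$, then $\|\nabla_yf\|>\varepsilon$. Otherwise $\psi(y)\le\mu/(1600L)$, and $\phi'(p)\le-2\varepsilon$ gives $\partial_pf<-\varepsilon$. So some inner iterate must reach $p>D/2$.

The map $p\mapsto p-\alpha\phi'(p)$ is increasing, and $-\phi'\le4\varepsilon$ on $[0,\infty)$. Thus an update $p\to p^+$ with step size $\alpha$ satisfies

$$p^+\le\max\{p,a\}+44\alpha\varepsilon\qquad\text{for every }a\ge0. \tag{16}$$

**Progress inside a neck.** A *neck* is an interval $[2\pi j\lambda,\,2\pi j\lambda+\lambda/40]$, with $j\ge0$ an integer, that is contained in $[0,D/2]$. Since $\lambda/40=2\varepsilon/\mu\le D/2$, the number $Q$ of necks is at least one. Also $2\pi Q\lambda+\lambda/40>D/2$, so $Q\ge D/(14\lambda)$.

An update that starts with $p$ in a neck increases $p$ by at most $4\alpha\varepsilon$. If it also starts with $\|y\|>2r$, then $\cos(p/\lambda)\psi(y)\ge0.4$, and it *decreases* $p$ by at least $12\alpha\varepsilon$.

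Assume the hypotheses of (a). Let $\alpha_*=32r/(\sigma\sqrt n)$ and $\eta_*=n\alpha_*$. The condition on $\varepsilon$ gives $L\eta_*\le1$. Consider $k$ consecutive updates of one epoch, all starting in a neck. We claim that

$$\text{they increase $p$ by at most $9\varepsilon/L$, and by at most $4\varepsilon\eta_*$ if $k=n$.} \tag{17}$$

This is clear if $\alpha\le\alpha_*$. If $\alpha>\alpha_*$, let

$$m=1+\Big\lfloor\frac{128r^2}{\alpha^2\sigma^2}\Big\rfloor=1+\Big\lfloor\frac{n\alpha_*^2}{8\alpha^2}\Big\rfloor.$$

Then $(m-1)\alpha\le\eta_*/8\le1/(8L)$. Also $m\le n/2$, because either $m=1$ or $m\le2(m-1)<n/4$. Lemma 4.1 now gives $\|y^i\|+\|y^{i+m}\|>4r$.

Split the $k$ starting points into residue classes modulo $m$. In each class, no two neighbors both have $\|y\|\le2r$. So at most $(k+m)/2$ of the starting points have $\|y\|\le2r$, and the increase of $p$ is at most

$$4\alpha\varepsilon\,\frac{k+m}2-12\alpha\varepsilon\,\frac{k-m}2=4\alpha\varepsilon(2m-k).$$

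This is nonpositive for $k=n$, and it is always at most $8m\alpha\varepsilon\le9\varepsilon/L$. This proves (17).

**Counting epochs.** Fix a neck $[a,a+2\varepsilon/\mu]$ and consider the first inner iterate beyond it. Take the longest block of consecutive inner iterates that ends there and has $p\ge a$ throughout. By (16), or because it starts at $x_0$, the block starts at $p\le a+44\varepsilon/L$.

All updates in the block start in the neck. They form some full epochs and at most two partial ones. By (17), the full epochs must advance $p$ by at least $2\varepsilon/\mu-62\varepsilon/L\ge\varepsilon/\mu$. So there are at least $1/(4\mu\eta_*)$ of them. Different necks use different full epochs, and therefore

$$N\ge\frac{nQ}{4\mu\eta_*}\ge\frac{nD}{4480\,\varepsilon\eta_*}\ge c\,\frac{\sqrt{n\mu L}\,\sigma D}{\varepsilon^2}.$$

This proves (a).

For (b), inequality (16) with $a=0$ gives $N\ge nLD/(88\varepsilon)$. If the condition on $\varepsilon$ in (a) holds, combine the two bounds. If it fails, then $\sqrt{n\mu L}\,\sigma D\varepsilon^{-2}\le4000\,nLD/\varepsilon$, so the bound from (16) suffices. ∎

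**Remark.**

- For $\rho>0$, taking $D=\Delta/(2\varepsilon)$ in (a) gives $\Omega(\sqrt{n\rho L}\,\sigma\Delta\varepsilon^{-3})$ for all small $\varepsilon$. For $\rho=0$ and fixed $D$, part (a) gives $\Omega(\sqrt{nLD}\,\sigma\varepsilon^{-3/2})$ for all small $\varepsilon$. These match the leading terms of (13) and (14).
- With $D=\Delta/(2\varepsilon)$, part (b) matches every term of (13), up to the factor $\ell$ in the lower-order terms.
- The theorem is pathwise, so it covers step sizes and orders chosen with full knowledge of $f$.

### 4.2 The Cost of Sufficient Decrease

The analysis in [20] uses step sizes $\alpha_t\le1/(4nL)$. When the $\|g_t\|^2$ term in its descent lemma absorbs the error term, that lemma gives

$$f(x_{t+1})\le f(x_t)-\frac{\eta_t}8\|\nabla f(x_t)\|^2. \tag{18}$$

We now show that a run with this property gains nothing from convexity in terms of $\Delta$. The instance uses asymmetric curvature to turn oscillation into drift, as in [3, 18].

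**Theorem 4.3.** *Let $n\ge2$, $\sigma,D>0$ and $0<\varepsilon\le LD/250$. There is an instance that satisfies Assumption 2.1 with $\rho=0$, has variance at most $\sigma^2$, and has $\|x_0-x^*\|=D$ and $\Delta=f(x_0)-\bar f=2\varepsilon D$, for which the following holds.*

*Consider any run with $\alpha_t\in[0,1/(4nL)]$ and $\|\nabla f(x_T)\|\le\varepsilon$. If the step size is constant, or if (18) holds for all $t<T$, then*

$$nT\ge c\,\frac{\sqrt nL\sigma D}{\varepsilon^2}=\frac c2\cdot\frac{\sqrt nL\sigma\Delta}{\varepsilon^3}.$$

*Proof.* Let $\mathcal C=\{(y,v)\in\mathbb R^n\times\mathbb R:\|y\|\le v\}$. Use (15) with

$$f(p,y,v)=\phi(p)+\frac L4\big(\|y\|^2+v^2\big)+\frac L4\operatorname{dist}^2\big((y,v),\mathcal C\big).$$

The components are strongly convex and $L$-smooth, and $x^*=(D,0,0)$. The $(y,v)$ part of $f$ is $L/2$-strongly convex, so $\|\nabla f\|\ge L|v|/2$.

For $v\ge0$, the last term of $f$ equals $\frac L8(\|y\|-v)_+^2$. Hence $\nabla_yf=\kappa y$ with $\kappa\in[L/2,3L/4]$, and each update satisfies

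$$v^+\ge(1-\alpha L)v+\frac{\alpha L}4\|y\|.$$

In particular, $v$ stays nonnegative.

Apply Lemma 4.1 with $m=\lfloor n/2\rfloor\ge n/3$ to the pairs $(i,i+m)$ for $0\le i<m$. This gives $\sum_{i<n}\|y_t^i\|\ge\alpha_t\sigma n^{3/2}/\sqrt{216}$. Since $(1-\alpha_tL)^n\ge1-L\eta_t\ge3/4$, we obtain

$$v_{t+1}\ge(1-L\eta_t)v_t+Lb\,\eta_t^2,\qquad b=\frac\sigma{80\sqrt n}. \tag{19}$$

Let $S=\sum_{t<T}\eta_t$. The condition $\|\nabla f(x_T)\|\le\varepsilon$ forces $v_T\le2\varepsilon/L$ and $p_T\ge3D/4$. Epoch $t$ increases $p$ by at most $4\varepsilon\eta_t$, so $S\ge3D/(16\varepsilon)\ge1/L$.

If $\eta_t\equiv S/T$, then (19) gives $v_T\ge(1-e^{-LS})\,bS/T\ge bS/(2T)$. Thus $LbS/T\le4\varepsilon$.

If (18) holds, then $\sum_{t<T}\eta_t\|\nabla f(x_t)\|^2\le16\varepsilon D\le100\varepsilon^2S$. By Cauchy–Schwarz, $\sum_{t<T}\eta_t\|\nabla f(x_t)\|\le10\varepsilon S$. Summing (19) gives

$$\frac{LbS^2}T\le Lb\sum_{t<T}\eta_t^2\le v_T+L\sum_{t<T}\eta_tv_t\le\frac{2\varepsilon}L+20\varepsilon S\le22\varepsilon S.$$

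In both cases $T\ge LbS/(22\varepsilon)$. Substituting $b$ and the lower bound on $S$ completes the proof. ∎

**Remark.** The optimality proved here concerns the update (2) with one step size per epoch. It does not cover momentum, variance reduction or full-gradient steps, which can be faster. The lower bounds use dimension of order $n$. The upper bounds require weak convexity of each component and known bounds on the problem parameters.
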